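# Breaking the Curse of Horizon Without Ever Losing to Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationary importance sampling can reduce the variance of off-policy evaluation from exponential to polynomial in the horizon $T$, yet on some problems it is worse than crude importance sampling (IS). We ask whether the gain can be had without the losses. With the information that stationary importance sampling uses along a trajectory, it cannot: the only unbiased weighting that is never worse than IS is IS itself. One more bit per state and time step changes the answer. For every finite MDP and pair of policies we construct a conditional importance sampling estimator, with reward-independent weights, whose variance is at most that of IS for every nonnegative reward function. For rewards in $[0,1]$ its variance is $O(T^3M)$, where $M$ bounds the second moments of the state–action ratios. This rate is optimal among unbiased estimators that are never worse than IS. No polynomial rate is possible if rewards may be negative, or if the benchmark is per-decision importance sampling.

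## 1 Introduction

Off-policy evaluation estimates the value of a target policy from trajectories of a behavior policy. Crude importance sampling multiplies the return by the likelihood ratio of the whole trajectory, and its variance is typically exponential in the horizon. Per-decision importance sampling (PDIS; Precup et al., 2000) and stationary importance sampling (SIS; Liu et al., 2018; Xie et al., 2019) give each reward its own, less variable weight.

Liu, Bacon and Brunskill (2020) analyzed these weights as conditional expectations of the trajectory ratio and reached two conclusions. Conditioning can make the variance polynomial in the horizon. It can also increase the variance, through the covariances between time steps, and they gave two-step MDPs in which crude IS beats both alternatives.

Their counterexamples concern two particular estimators. We ask whether every estimator that breaks the curse of horizon must have one. *Is there a weighting with polynomial variance that is never worse than crude IS?* Choosing between IS and SIS does not settle this, because the better of the two can depend on the unknown rewards.

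The answer depends on what the weights may use. Section 3 shows that every rule computed from the policies and state ratios along the trajectory has a counterexample, unless the rule is IS. Section 4 then marks certain states as *checkpoints*: those at which the past and the future likelihood ratios are both sufficiently variable. We cut the trajectory at its checkpoints and condition the weight of each reward on the piece that contains it.

Section 5 proves that this estimator is never worse than IS and has polynomial variance. The main step is to show that the threshold defining a checkpoint need not grow with the horizon. Section 6 shows that the resulting rate is optimal, and that in a fixed ergodic MDP the estimator stays within a constant of SIS.

## 2 Notation and Problem Setting

We consider MDPs with horizon $T$, finite state and action spaces, and transition kernels $P_t$. The behavior policy $\mu$ and target policy $\pi$ are Markov, may depend on time, and satisfy $\pi_t(a|s)=0$ whenever $\mu_t(a|s)=0$. Rewards $r_t=r_t(s_t,a_t)$ are nonnegative unless stated otherwise, and any discount factor is absorbed into them. The goal is to estimate $v^\pi=\mathbb E_\pi\sum_t r_t$.

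Expectations without a subscript are under $\mu$, and $\|X\|^2=\mathbb E X^2$. We discard states and trajectories of probability zero. Let

$$\rho_t=\frac{\pi_t(a_t|s_t)}{\mu_t(a_t|s_t)},\qquad \rho_{i:j}=\prod_{t=i}^j\rho_t,\qquad \rho=\rho_{1:T},$$

with empty products equal to one. If $d_t^\pi,d_t^\mu$ are the state distributions at time $t$, the state ratio and the state–action ratio are

$$u_t(s)=\frac{d_t^\pi(s)}{d_t^\mu(s)}=\mathbb E[\rho_{1:t-1}\mid s_t=s],\qquad w_t=u_t(s_t)\rho_t .$$

As in Liu et al. (2020), an oracle supplies $u_t$, and we study estimators computed from one trajectory. Averaging $N$ independent copies divides every variance by $N$.

A *weighting* is a family $W_1,\dots,W_T$ of real functions of the state–action trajectory that does not depend on the rewards. Its estimator is $\sum_tW_tr_t$. The choices $W_t=\rho$, $\rho_{1:t}$ and $w_t$ give $\hat v_{\rm IS}$, $\hat v_{\rm PDIS}$ and $\hat v_{\rm SIS}$.

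Throughout, $M$ is an upper bound on $\max_t\mathbb E w_t^2$. For rewards in $[0,1]$, the triangle inequality gives $\operatorname{Var}(\hat v_{\rm SIS})\le T^2M$.

**Definition 1.** Fix the dynamics and the policies. A weighting *dominates IS* if, for every nonnegative reward function, its estimator is unbiased and has variance at most $\operatorname{Var}(\hat v_{\rm IS})$.

By scaling, it is equivalent to require this only for rewards in $[0,1]$.

## 3 Counterexamples for Every Local Rule

Fix $T$ and an action set with at least two elements. The *record* of a trajectory is $z=(z_1,\dots,z_T)$, where

$$z_t=\big(u_t(s_t),\ \mu_t(\cdot|s_t),\ \pi_t(\cdot|s_t),\ a_t\big).$$

A record is *positive* if its state ratios and action probabilities are all positive. A *local rule* is a family of functions $W_t(z)$, used in every MDP.

Local rules include PDIS, SIS, and the windowed weights $u_i(s_i)\rho_{i:t}$. They also include mixtures of these and rules that switch among them according to the observed ratios. We assume neither continuity nor nonnegativity of the weights.

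**Theorem 1 (No local improvement of IS).** *Suppose a local rule dominates IS in every finite MDP with strictly positive policies. Then $W_t(z)=\rho$ for every $t$ and every positive record $z$.*

*Proof sketch.* If no two histories reach the same state, unbiasedness forces the last weight to be $\rho$. The last reward then offers no variance reduction to pay for an increased covariance, and this fixes the other weights too. We proceed by backward induction on the first time at which the state ratio differs from the accumulated likelihood ratio. When two histories with relative weights $1\pm\varepsilon$ merge, the possible gain on the last reward is only $O(\varepsilon^2)$. This is too small to pay for the covariance it creates. The full proof is in Appendix A. ∎

A dominating weighting with polynomial variance therefore needs information beyond the record.

## 4 Checkpoint Importance Sampling

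The extra information comes from two conditional second moments:

$$\alpha_t(s)=\mathbb E[\rho_{1:t-1}^2\mid s_t=s],\qquad \beta_t(s)=\mathbb E[\rho_{t:T}^2\mid s_t=s].$$

Here $\alpha_1=u_1=1$. We add a dummy final state $s_{T+1}$ with $\beta_{T+1}=1$. The corresponding conditional means are $u_t(s)$ and $1$.

**Definition 2.** For $K\ge1$ and $2\le t\le T$, the pair $(t,s)$ is a *$K$-checkpoint* if

$$\alpha_t(s)\ge K\,u_t(s)^2\qquad\text{and}\qquad\beta_t(s)\ge K .$$

Let $\mathcal C$ be a set of pairs $(t,s)$ with $2\le t\le T$. Cut $\{1,\dots,T\}$ immediately before each time $t$ with $(t,s_t)\in\mathcal C$, and call the resulting intervals *blocks*. If $t$ lies in the block $[i,j]$, set

$$W_t=u_i(s_i)\,\rho_{i:j},\qquad \hat v_{\mathcal C}=\sum_{t=1}^TW_tr_t .$$

With no cuts this is IS, and with a cut at every step it is SIS. Beyond the record, it uses only the bits $\mathbf 1\{(t,s_t)\in\mathcal C\}$.

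This is a conditional importance sampling estimator, whose statistic at time $t$ is the current block:

$$\phi_t=(i,j,s_i,a_i,\dots,s_j,a_j,s_{j+1}).$$

**Lemma 1.** *For any $\mathcal C$,*

$$\mathbb E[\rho\mid\phi_t]=W_t,\qquad \mathbb E[\rho^2\mid\phi_t]=\alpha_i(s_i)\,\rho_{i:j}^2\,\beta_{j+1}(s_{j+1}).$$

*In particular, $\hat v_{\mathcal C}$ is unbiased.*

Checkpoints are determined by one forward and one backward linear recursion, neither involving rewards. With

$$Q_t(s,s')=\sum_{a:\,\mu_t(a|s)>0}\frac{\pi_t(a|s)^2}{\mu_t(a|s)}P_t(s'|s,a),$$

the Markov property gives

$$d_{t+1}^\mu(s')\alpha_{t+1}(s')=\sum_s d_t^\mu(s)\alpha_t(s)Q_t(s,s'),\qquad \beta_t=Q_t\beta_{t+1}. \tag{1}$$

**Example.** Take one state and actions $\{0,1\}$, with $\mu$ uniform and $\pi(1)=3/4$. Then $\alpha_t=(5/4)^{t-1}$ and $\beta_t=(5/4)^{T-t+1}$. For $T=100$ and $K=11$, the first eleven steps form one block and the last eleven form another. Every other reward gets its SIS weight.

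## 5 Finite-Horizon Analysis

By Lemma 1, each checkpoint at an end of a block reduces that block's second moment by a factor of at least $K$. The difficulty is to control the covariances among as many as $T$ blocks without taking $K$ large in terms of $T$.

Our first tool says that a conditioned sum must be small if it is nearly orthogonal to the original sum.

**Lemma 2.** *For any $\mathcal C$ and any nonnegative random variables $Y_t$, let $Y=\sum_tY_t$ and $A=\sum_t\mathbb E[Y_t\mid\phi_t]$. For every $\theta\in(0,1)$,*

$$\|A\|\le4\sqrt{2\theta}\,\|Y\|+\frac2\theta\sqrt{\mathbb E[AY]} .$$

The second says that checkpoints produce this near orthogonality. Call a block $[i,j]$ *interior* if $i>1$ and $j<T$.

**Lemma 3.** *Suppose $\mathcal C$ consists of $K$-checkpoints, and let $Y_t=\rho\,r_t\mathbf 1\{t\text{ lies in an interior block}\}$. Then $\mathbb E[AY]\le4\|Y\|^2/K$.*

Neither bound involves the horizon. Together they give our main result.

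**Theorem 2 (Domination of IS).** *Let $K\ge\min\{1+\sqrt T,\,10^6\}$, and let $\mathcal C$ be any set of $K$-checkpoints. For every nonnegative reward function,*

$$\operatorname{Var}(\hat v_{\mathcal C})\le\operatorname{Var}(\hat v_{\rm IS}).$$

*Proof sketch.* The estimators agree on trajectories without a cut, so we compare second moments on the rest. Cauchy–Schwarz suffices when $K\ge1+\sqrt T$. When $K\ge10^6$, Lemmas 2 and 3 control the interior blocks together, and Lemma 1 controls the first and last. ∎

Theorem 2 permits cuts at checkpoints. The next theorem shows that these cuts are enough to remove the exponential variance.

**Theorem 3 (Polynomial variance).** *Let $L\ge1$ and suppose $\mathcal C$ contains every $L$-checkpoint. For rewards in $[0,1]$,*

$$\operatorname{Var}(\hat v_{\mathcal C})\le L^2T^2\sum_{t=1}^T\mathbb E w_t^2\le L^2T^3M .$$

*Proof sketch.* At a state where no cut is made, either the past ratio or the future ratio has small relative second moment. Each block therefore contains a time at which both its preceding and its remaining weight are controlled. We charge the block to $\mathbb E w_t^2$ at that time. ∎

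**Corollary 1.** *For every finite MDP and pair of policies, the set of all $K$-checkpoints with $K=\min\{1+\sqrt T,10^6\}$ gives a weighting that dominates IS. Its variance is $O(T^3M)$ for rewards in $[0,1]$, with a universal constant.*

No mixing assumption is needed, and the bound does not depend on the number of states. It also suffices to know $\alpha_t/u_t^2$ and $\beta_t$ within a factor $c$. Thresholding the approximations at $cK$ preserves exact domination, and Theorem 3 then holds with $L=c^2K$.

## 6 Asymptotic Analysis

We now compare the checkpoint estimator with SIS as $T$ grows. In a fixed ergodic problem, domination costs only a boundary term.

**Corollary 2.** *Fix time-independent dynamics and policies $\pi\ne\mu$, with the state chain under $\pi$ irreducible and aperiodic. For $\mathcal C$ as in Corollary 1, there is a constant $C$ such that*

$$|\hat v_{\mathcal C}-\hat v_{\rm SIS}|\le C$$

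*on every trajectory, for every $T$ and all rewards in $[0,1]$.*

In the worst case, however, Corollary 1 exceeds the SIS bound $T^2M$ by a factor of order $T$. This loss is unavoidable.

For the lower bounds, an *estimator* may be any function of the trajectory and its observed rewards, chosen with full knowledge of the dynamics and policies. We say that it *inherits exactness* from a benchmark on a class of rewards if it is unbiased on that class and has zero variance whenever the benchmark does. Any unbiased estimator whose variance is at most a finite multiple of the benchmark's has this property.

**Theorem 4 (Optimality of the rate).** *For every $T\ge2$ and $M\ge2$, there are dynamics and policies with $\max_t\mathbb E w_t^2\le M$ for which the following holds. Every estimator that inherits exactness from IS on nonnegative rewards has variance at least $T^3M/16$ when $r_t\equiv1$.*

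The best worst-case variance of a weighting that dominates IS is thus $\Theta(T^3M)$. Both the benchmark and the sign of the rewards are essential to this conclusion.

**Theorem 5 (Other benchmarks and signed rewards).** *Take one state, actions $\{0,1\}$, and uniform $\mu$.*

1. *Let $\pi(1)=3/4$, so $\mathbb Ew_t^2=5/4$. Every estimator that inherits exactness from PDIS on nonnegative rewards has variance at least $(9/8)^T/9$ when $r_t\equiv1$.*
2. *Let $\pi(1)=1$, so $\mathbb Ew_t^2=2$. Every estimator that inherits exactness from IS on real-valued rewards has variance $T^2(2^T-1)$ when $r_t\equiv1$.*

## 7 Related Work

Liu et al. (2020) is the closest work and the source of our setting. Their sufficient conditions for variance reduction involve correlations between weights and rewards. They are related to conditions for extended conditional Monte Carlo (Bratley et al., 1987) and filtered Monte Carlo (Glasserman, 1993). Theorem 2 instead chooses the conditioning statistics so that variance reduction holds for all nonnegative rewards.

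Rowland et al. (2020) developed conditional importance sampling concurrently and proved variance reduction for each separately conditioned term. The recent survey of Chen et al. (2026) also states the ordering term by term. The return-conditioned estimator of Rowland et al. is never worse than IS, but its weights depend on the reward function and its variance can remain exponential. In our one-state example with $r_t=a_t$, the return determines $\rho$, so it equals IS.

Yuan et al. (2021) combine a distribution ratio with a window of action ratios to trade bias against variance. Our weights use the same product form, but the window depends on the states and extends beyond the time of the reward. By Theorem 1, windows fixed in advance cannot give our guarantee. Restarting likelihood ratios at selected states is also familiar from regenerative simulation (Glynn and Iglehart, 1989).

Kallus and Uehara (2020) obtain asymptotically efficient estimators by also estimating value functions, which depend on the rewards. Our guarantees concern exact variance with reward-independent weights. Theorem 1 is an admissibility statement in the spirit of Godambe and Joshi (1965), who treated the Horvitz–Thompson estimator for a fixed sampling design.

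Our proofs use two classical devices. One is the dual form of Doob's inequality (Burkholder et al., 1972). The other is factoring a conditional expectation through forward and backward martingales, as in Rota (1962).

## 8 Discussion

The counterexamples of Liu et al. extend to every local rule other than IS, and they are unavoidable for polynomial-variance estimators when the benchmark is PDIS. Against crude IS, they can be removed by a reward-independent choice of where to condition. The cost relative to SIS is a factor of order $T$ in the worst-case variance, and a bounded additive term in a fixed ergodic MDP.

Several questions remain. We did not optimize the threshold $10^6$, and at practical horizons the threshold $1+\sqrt T$ applies. Our results assume exact state ratios, and estimating them will generally introduce bias. Finally, the example in Theorem 4 has bounded second moments but large one-step ratios. We do not know whether domination is compatible with variance $O(T^2)$ when all ratios are uniformly bounded.

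## Appendix A: Proof of Theorem 1

All records in this proof are positive and have $u_1=1$. Write $D_t=W_t-\rho$, a function of the record.

A *cell* is a triple $x=(t,s,a)$, and $\mathbf 1_x$ indicates a visit to it. For cells $x,y$ at times $t,t'$, put

$$\Gamma(x,y)=\mathbb E[(\rho^2-W_tW_{t'})\mathbf 1_x\mathbf 1_y].$$

Applying domination to nonnegative combinations of $\mathbf 1_x$ and $\mathbf 1_y$ gives

$$\mathbb E[D_t\mathbf 1_x]=0, \tag{2}$$

$$\Gamma(x,x)\ge0,\qquad \Gamma(x,y)\ge-\sqrt{\Gamma(x,x)\Gamma(y,y)} . \tag{3}$$

Multiplying the initial distribution by a positive constant affects neither these relations nor the records. We therefore use unnormalized masses.

Call a record *$k$-plain* if $u_j=\rho_{1:j-1}$ for all $j\le k$. Call a prefix of length $k$ *plain* if it satisfies the same condition. We prove by downward induction on $k$ that all $D_t$ vanish on $k$-plain records. Every record is $1$-plain, so this proves the theorem.

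A plain prefix is realized by a *lane*. This is a chain of new states, beginning at its own initial state and carrying the prescribed policies. The prescribed actions move along the chain. Every other action enters a new deterministic tree, where both policies are uniform and no paths merge.

The mass of a lane can be chosen freely. Since there are at least two actions, lanes of any positive length can have any positive cumulative ratio.

**Base case $k=T$.** Realize the record by a single lane. Each final cell $y$ determines the trajectory, so (2) gives $D_T=0$ and hence $\Gamma(y,y)=0$. By (3), $\Gamma(x,y)\ge0$ for all $x$, which means $D_t\le0$ on every trajectory. Then (2) gives $D_t=0$.

**Construction for the inductive step.** Assume the claim for $k+1$. Fix a suffix $f=(z_{k+1},\dots,z_T)$, and let $u$ be its first state ratio.

Start with a state $s^*$ at time $k+1$, which will have behavior mass $1$ and ratio $u$. From it build a chain, the *spine*, with the policies and actions of $f$. Other actions enter new trees as above.

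For $j=k+2,\dots,T$ in turn, we give the spine state at time $j$ its prescribed ratio $u_j$. The spine itself arrives with ratio $u_{j-1}\rho_{j-1}$. If this differs from $u_j$, add a lane of length $j-1$ entering that state, with cumulative ratio on the other side of $u_j$. Choose its mass so that the mass-weighted average of the two ratios is $u_j$.

For a plain prefix $p$ of length $k$, let $\delta(p)=\rho_{1:k}(p)/u-1$. This takes every value in $(-1,\infty)$. Given prefixes $p_\pm$ with $\delta_+=\delta(p_+)>0>\delta(p_-)=\delta_-$, lead their lanes into $s^*$ with arriving masses $q_\pm>0$ satisfying

$$q_++q_-=1,\qquad q_+\delta_++q_-\delta_-=0 .$$

Then $s^*$ has the required mass and ratio. We will twice use the following immediate fact.

$(*)$ If $q_+J(p_+)+q_-J(p_-)=0$ for all such pairs, then $J(p)/\delta(p)$ is constant on $\{p:\delta(p)\ne0\}$.

Let $y$ range over the final cells reachable from $s^*$. Each is reached from $s^*$ by a unique path, with conditional probability $m_y>0$ and record suffix $f_y$. One of these suffixes is $f$. Put $c_y=u\,\rho_{k+1:T}(f_y)>0$. None of $m_y,f_y,c_y$ depends on $p_\pm$.

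The trajectories through $s^*$ have records $(p_\pm,f_y)$, masses $q_\pm m_y$, and ratios $\rho=(1+\delta_\pm)c_y$. Every other trajectory is $(k+1)$-plain, so all $D_t$ vanish on it.

**Step 1: the last weight.** Equation (2) at $y$, together with $(*)$, gives $D_T(p,f_y)=g_y\delta(p)$ for constants $g_y$.

Take $\delta_\pm=\pm\varepsilon$ with $0<\varepsilon<1/2$, so $q_\pm=1/2$. Implied constants below do not depend on $\varepsilon$. Direct calculation gives

$$\Gamma(y,y)=-m_y\varepsilon^2g_y(2c_y+g_y).$$

Thus $g_y\le0$ by (3), and $\Gamma(y,y)=O(\varepsilon^2)$.

Let $x_-$ be the cell through which the lane of $p_-$ enters $s^*$. Put

$$b_y=(1-\varepsilon)c_y,\qquad \Delta_y=D_k(p_-,f_y),\qquad |\Delta|=\max_y|\Delta_y|.$$

By (2) and (3),

$$\sum_ym_y\Delta_y=0,\qquad \Gamma(x_-,x_-)=-\tfrac12\sum_ym_y(2b_y\Delta_y+\Delta_y^2)\ge0 .$$

Hence $|\Delta|=O(1)$ and $\Gamma(x_-,x_-)=O(|\Delta|)$. Also,

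$$\Gamma(x_-,y)=-\tfrac12m_y\big[b_y(\Delta_y-\varepsilon g_y)-\varepsilon g_y\Delta_y\big].$$

So (3) gives, for some constant $C$,

$$\Delta_y-\varepsilon g_y\le C\varepsilon|\Delta|^{1/2}. \tag{4}$$

Every $\Delta_y$ is therefore at most $O(\varepsilon)$. Their weighted mean is zero, so $|\Delta|=O(\varepsilon)$.

Averaging (4) and dividing by $\varepsilon$ gives $-\sum_ym_yg_y\le C|\Delta|^{1/2}\to0$. Since every $g_y\le0$, all of them vanish. Thus, for every pair $p_\pm$, we have $D_T=0$ and $\Gamma(y,y)=0$.

**Step 2: times $t\le k$.** Let $x$ be the time-$t$ cell along either lane $p_\pm$. Exactly one trajectory passes through both $x$ and $y$. By (3), $\Gamma(x,y)\ge0$, so $D_t(p_\pm,f_y)\le0$. The other trajectories through $x$ have $D_t=0$, and (2) forces equality. In particular, $\Gamma(x_-,x_-)=0$.

**Step 3: times $k<t<T$.** Let $x$ be the spine cell at time $t$. Restrict $y$ to final cells reachable through $x$, and write $D_y^\pm=D_t(p_\pm,f_y)$. By (2) and $(*)$, there is a constant $h$, independent of $p_\pm$, such that

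$$\sum_ym_yD_y^\pm=h\delta_\pm . \tag{5}$$

Steps 1 and 2, with (3), give $\Gamma(x,y)\ge0$ and $\Gamma(x_-,x)\ge0$. These inequalities read

$$q_+(1+\delta_+)D_y^++q_-(1+\delta_-)D_y^-\le0, \tag{6}$$

$$\sum_ym_yc_yD_y^-\le0 . \tag{7}$$

First fix $p_+$ and let $\delta_-\downarrow-1$. Both masses $q_\pm$ have positive limits, and $\Gamma(x,x)\ge0$ keeps $D_y^-$ bounded. Taking the limit in (6) shows that $D_y^+\le0$ for every $p_+$. Hence $h\le0$.

Next take $\delta_\pm=\pm\varepsilon$ and put $N_y=-\frac{1+\varepsilon}{1-\varepsilon}D_y^+\ge0$. By (6), $N_y-D_y^-\ge0$. By (5),

$$\sum_ym_yN_y\ge|h|\varepsilon,\qquad \sum_ym_y(N_y-D_y^-)=\frac{2|h|\varepsilon^2}{1-\varepsilon}.$$

Substituting in (7),

$$0\ge|h|\varepsilon\min_yc_y-\frac{2|h|\varepsilon^2}{1-\varepsilon}\max_yc_y .$$

Letting $\varepsilon\to0$ gives $h=0$.

For arbitrary $p_\pm$, equation (5) and $D_y^+\le0$ now give $D_y^+=0$. Then (6) gives $D_y^-\le0$, and (5) gives $D_y^-=0$.

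All $D_t$ thus vanish on $(p,f)$ when $\delta(p)\ne0$. When $\delta(p)=0$, the record is $(k+1)$-plain. Since $f$ was arbitrary, the induction is complete. ∎

## Appendix B: Proof of Lemma 1

Whether there is a cut before time $k$ depends only on $(k,s_k)$. For any possible value of $\phi_t$, the event that $\phi_t$ takes that value is therefore exactly the event that $s_i,a_i,\dots,a_j,s_{j+1}$ take the listed values.

Given this event, the Markov property makes the earlier and later parts of the trajectory independent. Their laws are the conditional laws given $s_i$ and $s_{j+1}$, respectively. Taking first and second moments of $\rho=\rho_{1:i-1}\rho_{i:j}\rho_{j+1:T}$ proves both formulas. Since $r_t$ is a function of $\phi_t$, we get $\mathbb E[W_tr_t]=\mathbb E[\rho r_t]$. ∎

We record two consequences of the same argument. Define the operators

$$E_t=\mathbb E[\,\cdot\mid\phi_t],\qquad F_t=\mathbb E[\,\cdot\mid\phi_1,\dots,\phi_t],\qquad G_t=\mathbb E[\,\cdot\mid\phi_t,\dots,\phi_T].$$

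Thus $F_t$ conditions on the trajectory up to $s_{j+1}$, and $G_t$ on the trajectory from $s_i$ onward. Conditional independence gives

$$F_tG_t=G_tF_t=E_t, \tag{8}$$

$$F_t\rho=\rho_{1:j},\qquad G_t\rho=u_i(s_i)\rho_{i:T}. \tag{9}$$

## Appendix C: Proofs for the Finite-Horizon Analysis

We begin with the dual Doob inequality. For nonnegative $Z_t$ and $k\le t$, the tower property gives $\mathbb E[(F_kZ_k)(F_tZ_t)]=\mathbb E[(F_kZ_k)Z_t]$. Hence

$$\Big\|\sum_tF_tZ_t\Big\|^2\le2\sum_k\mathbb E\Big[(F_kZ_k)\sum_{t\ge k}Z_t\Big]\le2\,\mathbb E\Big[\Big(\sum_kF_kZ_k\Big)\Big(\sum_tZ_t\Big)\Big]. \tag{10}$$

By Cauchy–Schwarz, $\|\sum_tF_tZ_t\|\le2\|\sum_tZ_t\|$. The same statements hold for $G_t$ with time reversed. Combining them with (8),

$$\Big\|\sum_tE_tZ_t\Big\|\le2\min\Big\{\Big\|\sum_tF_tZ_t\Big\|,\ \Big\|\sum_tG_tZ_t\Big\|\Big\}. \tag{11}$$

### C.1 Proof of Lemma 2

Let $g_t=G_tY$, a nonnegative martingale in reverse time, and let $g^*=\max_tg_t$. Doob's maximal inequality gives $\|g^*\|\le2\|Y\|$. Split each term as $Y_t=Y_t'+Y_t''$, where

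$$Y_t'=Y_t\,\mathbf 1\Big\{\min_{k\le t}g_k\ge2\theta^2Y\Big\}.$$

*The first part.* For each $k$,

$$\sum_{t\ge k}Y_t'\le Y\,\mathbf 1\{g_k\ge2\theta^2Y\}\le\frac{g_k}{2\theta^2}.$$

Using (10), the bound $Y_k'\le Y_k$, and then (8),

$$\Big\|\sum_tF_tY_t'\Big\|^2\le\frac1{\theta^2}\sum_k\mathbb E[(F_kY_k)(G_kY)]=\frac1{\theta^2}\sum_k\mathbb E[(G_kF_kY_k)Y]=\frac{\mathbb E[AY]}{\theta^2}. \tag{12}$$

*The second part.* Let $H$ be the largest $g_t$ among times $t$ with $\min_{k\le t}g_k<2\theta^2Y$. Set $H=0$ if there is no such time. The reversed form of (10) gives

$$\Big\|\sum_tG_tY_t''\Big\|^2\le2\sum_t\mathbb E[(G_tY_t'')Y]=2\sum_t\mathbb E[Y_t''g_t]\le2\,\mathbb E[YH]. \tag{13}$$

Fix $\lambda>0$. Let $\sigma$ be the largest $t$ with $g_t>\lambda$, and let $\tau$ be the largest $k\le\sigma$ with $g_k<\theta\lambda$, when these exist. The event $\{\tau=k\}$ is determined by $g_k,\dots,g_T$. Therefore

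$$\mathbb E[Y;\ \tau\text{ exists}]=\sum_k\mathbb E[g_k;\ \tau=k]\le\theta\lambda\Pr(g^*>\lambda).$$

If $H>\lambda$ and $2\theta Y\le\lambda$, there are times $k\le t$ with $g_t>\lambda$ and $g_k<2\theta^2Y\le\theta\lambda$. So $\tau$ exists in that case, and

$$\mathbb E[Y;\ H>\lambda]\le\theta\lambda\Pr(g^*>\lambda)+\mathbb E[Y;\ 2\theta Y>\lambda].$$

Integrating over $\lambda>0$,

$$\mathbb E[YH]\le\frac\theta2\|g^*\|^2+2\theta\|Y\|^2\le4\theta\|Y\|^2 .$$

By (13), $\|\sum_tG_tY_t''\|\le2\sqrt{2\theta}\,\|Y\|$. Apply (11) to each part, using (12) for the first, and add the two bounds. ∎

### C.2 Proof of Lemma 3

Write $Y_t=\rho\tilde r_t$, where $\tilde r_t=r_t\mathbf 1\{t\text{ lies in an interior block}\}$ is a function of $\phi_t$. Fix $k$, and let $[i,j]$ be its block. Whenever $\tilde r_k\ne0$, both $(i,s_i)$ and $(j+1,s_{j+1})$ are $K$-checkpoints.

For $t\ge k$, Lemma 1 and (9) give

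$$\begin{aligned}G_k\big[(E_kY_k)Y_t\big]&=u_i(s_i)^2\,\rho_{i:j}\rho_{i:T}\,\tilde r_k\tilde r_t,\\ G_k\big[(F_kY_k)Y_t\big]&=\alpha_i(s_i)\,\rho_{i:j}\rho_{i:T}\,\tilde r_k\tilde r_t .\end{aligned}$$

The first checkpoint inequality thus implies

$$K\,\mathbb E[(E_kY_k)Y_t]\le\mathbb E[(F_kY_k)(F_tY_t)]\qquad(t\ge k). \tag{14}$$

For $t\le k$ we have instead

$$\begin{aligned}F_k\big[(E_kY_k)Y_t\big]&=u_i(s_i)\,\rho_{i:j}\rho_{1:j}\,\tilde r_k\tilde r_t,\\ F_k\big[(G_kY_k)Y_t\big]&=u_i(s_i)\,\rho_{i:j}\rho_{1:j}\,\tilde r_k\tilde r_t\,\beta_{j+1}(s_{j+1}).\end{aligned}$$

The second checkpoint inequality implies

$$K\,\mathbb E[(E_kY_k)Y_t]\le\mathbb E[(G_kY_k)(G_tY_t)]\qquad(t\le k). \tag{15}$$

Sum (14) over $t>k$, sum (15) over $t<k$, and use their average for $t=k$. This gives

$$K\,\mathbb E[AY]\le\frac12\Big\|\sum_tF_tY_t\Big\|^2+\frac12\Big\|\sum_tG_tY_t\Big\|^2\le4\|Y\|^2 .\qquad∎$$

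### C.3 Proof of Theorem 2

Let $B$ be the event that there is at least one cut, and put $S=\|\hat v_{\rm IS}\mathbf 1_B\|$. The two estimators have the same mean and agree outside $B$. It is enough to show $\|\hat v_{\mathcal C}\mathbf 1_B\|\le S$.

Identify a block $b$ with its value of $\phi_t$. Let $W_b$ be its weight, $R_b$ the sum of its rewards, and $\mathbf 1_b$ the indicator that it occurs. For blocks occurring on $B$, set $\kappa_b=K^2$ if $b$ is interior and $\kappa_b=K$ otherwise. Lemma 1 gives

$$\kappa_b\,\mathbb E[W_b^2R_b^2\mathbf 1_b]\le\mathbb E[\rho^2R_b^2\mathbf 1_b]. \tag{16}$$

*Case $K\ge1+\sqrt T$.* On $B$, the blocks of the trajectory satisfy

$$\sum_b\frac1{\kappa_b}\le\frac2K+\frac{T-2}{K^2}\le1 .$$

By Cauchy–Schwarz, $\hat v_{\mathcal C}^2\le\sum_b\kappa_bW_b^2R_b^2$ there. Nonnegativity gives $\sum_bR_b^2\le(\sum_tr_t)^2$, so (16) yields $\|\hat v_{\mathcal C}\mathbf 1_B\|^2\le S^2$.

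*Case $K\ge10^6$.* By (16), the contributions of the first and last blocks on $B$ each have norm at most $S/\sqrt K$.

The interior blocks contribute the sum $A$ of Lemma 3, for which $0\le Y\le\hat v_{\rm IS}\mathbf 1_B$. Lemmas 2 and 3 with $\theta=1/72$ give $\|A\|\le(2/3+288/\sqrt K)S$. Hence

$$\|\hat v_{\mathcal C}\mathbf 1_B\|\le\Big(\frac23+\frac{290}{\sqrt K}\Big)S\le S .\qquad∎$$

### C.4 Proof of Theorem 3

Define the *pivot* of a block $[i,j]$ as the smallest $k\in[i,j]$ such that $k=j$ or $\beta_{k+1}(s_{k+1})<L$. Let $V_k$ be the event that $k$ is the pivot of its block. It is determined by the history $h_k=(s_1,a_1,\dots,a_k,s_{k+1})$.

With $[i,j]$ the block containing $k$, put $Z_k=u_i(s_i)\rho_{i:k}$. Then $W_k=Z_k\,F_k(\rho_{k+1:T})$.

If the block ends at $k$, which $h_k$ determines, then $W_k=Z_k$. Otherwise Jensen's inequality gives $\mathbb E[W_k^2\mid h_k]\le Z_k^2\beta_{k+1}(s_{k+1})$. In both cases,

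$$\mathbb E[W_k^2\mid h_k]\le LZ_k^2\qquad\text{on }V_k. \tag{17}$$

Call $s$ *good at time $k$* if $k=1$, or $(k,s)\in\mathcal C$, or $\alpha_k(s)<Lu_k(s)^2$. We claim that $s_k$ is good on $V_k$. This is clear if $k=i$. If $k>i$, then $(k,s_k)\notin\mathcal C$, so it is not an $L$-checkpoint. Minimality of the pivot gives $\beta_k(s_k)\ge L$, and hence $\alpha_k(s_k)<Lu_k(s_k)^2$.

At a good state,

$$\mathbb E[Z_k^2\mid s_k,a_k]\le Lw_k^2. \tag{18}$$

Indeed, in the first two cases of the definition, $Z_k=w_k$. For the third, the argument of Lemma 1 shows that $Z_k=\mathbb E[\rho_{1:k}\mid i,s_i,a_i,\dots,s_k,a_k]$. Jensen's inequality then bounds the left side of (18) by $\alpha_k(s_k)\rho_k^2\le Lw_k^2$.

Each block has exactly one pivot, so (17) and (18) give

$$\mathbb E\sum_bW_b^2=\sum_k\mathbb E[W_k^2;V_k]\le L\sum_k\mathbb E[Z_k^2;\ s_k\text{ good}]\le L^2\sum_k\mathbb Ew_k^2 .$$

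Finally, $\hat v_{\mathcal C}^2\le(\sum_bR_b^2)(\sum_bW_b^2)\le T^2\sum_bW_b^2$. ∎

Corollary 1 follows from Theorems 2 and 3 with $L=K$.

## Appendix D: Proofs for the Asymptotic Analysis

### D.1 Proof of Corollary 2

The matrix $Q$ in (1) has the same support as the state transition matrix under $\pi$, so it is primitive. Its row sums $\sum_a\pi(a|s)^2/\mu(a|s)$ are at least one, and one of them exceeds one because $\pi\ne\mu$. Its Perron root therefore exceeds one, and every entry of $Q^m$ tends to infinity with $m$.

The chain under $\mu$ is also primitive, so $d_t^\mu$ has a strictly positive limit. By (1), for large $t$,

$$\frac{\alpha_t(s)}{u_t(s)^2}\ge(d_1^\mu Q^{t-1})(s)\,d_t^\mu(s),\qquad \beta_t=Q^{T-t+1}\mathbf 1 .$$

Hence there is an $n\ge2$, independent of $T$, such that every $(t,s)$ with $n\le t\le T-n$ is a $10^6$-checkpoint. It follows that $W_t=w_t$ for $n\le t<T-n$.

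At most $2n$ times remain, and they lie in blocks of length at most $2n$. The ratios $u_t$ and $\rho_t$ are bounded uniformly in $t$. These times therefore contribute a bounded amount to both estimators. ∎

### D.2 Proof of Theorem 4

The initial state is uniform on $\{1,\dots,T\}$ and never changes. The actions are $\{0,1\}$, and $\pi$ is uniform. In state $i$, the policy $\mu$ is uniform except at time $i$, when it takes action $1$ with probability $q=1/(TM)\le1/4$. Then $u_t\equiv1$ and

$$\mathbb Ew_t^2\le1+\frac1{4Tq(1-q)}\le1+\frac M2\le M .$$

Let $r'$ equal one everywhere except that, for each $i$,

$$r_i'(i,0)=T\,\frac{1-q}{q}-(T-1)\ge0 .$$

Under $r'$, IS equals $T/(2q)$ on every trajectory. An estimator that inherits exactness must do the same.

Consider the event that action $1$ is taken at time $s_1$, which has probability $q$. On this event the observed rewards under $r'$ and under $r\equiv1$ coincide. The estimator therefore equals $T/(2q)$ there under $r\equiv1$ as well. Its mean is then $T$, so its variance is at least

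$$q\Big(\frac T{2q}-T\Big)^2=\frac{T^2(1-2q)^2}{4q}\ge\frac{T^3M}{16}.\qquad∎$$

### D.3 Proof of Theorem 5

*Part 1.* Set $v_{T+1}=0$ and $v_t=\frac32(1+v_{t+1})$. Define

$$r_t'(1)=1,\qquad r_t'(0)=2v_t-v_{t+1}\ge0 .$$

For both actions, $\rho_t(r_t'+v_{t+1})=v_t$. By backward induction, PDIS is identically $v_1=\sum_{t=1}^T(3/2)^t$, and so is the estimator.

The all-ones trajectory has the same observed rewards under $r'$ and under $r\equiv1$. Under the latter, the variance is therefore at least

$$2^{-T}(v_1-T)^2\ge2^{-T}\big((3/2)^T-1\big)^2\ge\tfrac19(9/8)^T .$$

*Part 2.* Take $r\equiv1$ and any trajectory with $a_t=0$ for some $t$. Change the unobserved reward $r_t(1)$ to $1-T$. The all-ones trajectory now has return zero, so IS is identically zero, and the estimator must be too.

The observations on the chosen trajectory did not change. Hence, under $r\equiv1$, the estimator vanishes on every trajectory except the all-ones one. Unbiasedness forces the value $2^TT$ there, so the variance is $T^2(2^T-1)$. ∎
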